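# A Short Proof of the Generalisation Bound for Matching Pursuit Kernel Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof, with the published constants, of the generalisation error bound of Diethe et al. [2009] for Matching Pursuit Kernel Fisher Discriminant Analysis (MPKFDA). The features lie in a ball of radius $R$, and the threshold must exceed the projected empirical mean by at least the mean error term $A$. The original argument uses this sign condition tacitly, and we show that the bound is false without it. In the range $A\le R$, which the original argument also requires, one application of McDiarmid's inequality gives the error bound and both of its moment estimates for every choice of basis. No sample compression, union bound or symmetrisation is involved. A supplementary argument extends the error bound to $A>R$, where the estimate of the mean can fail.

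## 1 INTRODUCTION

Kernel Fisher Discriminant Analysis [Mika et al., 1999] separates two classes using their means and covariances in a feature space. Diethe et al. [2009] made it sparse by working in the span of $k$ greedily chosen training examples. Their main result (their Theorem 4.4) bounds the probability of crossing a threshold in terms of the empirical moments of the other $m-k$ examples. The difficulty is that both the subspace and the remaining examples depend on the whole sample.

Their proof sketch has four ingredients. The first is the bound of Shawe-Taylor and Cristianini [2003] on the empirical mean, obtained by symmetrisation and McDiarmid's inequality. The second is a further concentration bound, by the same authors, for the covariance. The third is a sample compression argument [Littlestone and Warmuth, 1986, Hussain and Shawe-Taylor, 2008], which applies both bounds to every possible basis and sums the failure probabilities. The last is the minimax lemma of Lanckriet et al. [2003].

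We replace the first three ingredients by one observation. There is a single distance between distributions on the unit ball that controls both mean and covariance, and moving a fraction $p$ of the mass changes it by at most $2p$. With $p=1/m$ this says that the distance between the true and empirical distributions is concentrated. With $p=k/m$ it says that deleting any $k$ examples costs at most $2k/m$, however they were chosen. The dependence of the basis on the data then needs no probabilistic treatment.

Previous work supplies the general tools. Concentrating a Hilbert space norm by bounded differences is standard (see, for example, Rivasplata et al. [2018]). Stability of a mean under deletions is the *resilience* of Steinhardt et al. [2018], and Liu et al. [2026] discuss the weakness of union bounds for covariances of data-dependent subsets. Our last step is the classical proof of Cantelli's inequality. A simplified proof of that part of the minimax analysis was already given by Honorio and Jaakkola [2014], and Cousins and Shawe-Taylor [2017] develop the minimax classifier with estimated moments. Our contribution is the distance in Lemma 4.2 and its use in place of compression.

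Section 2 fixes notation and Section 3 extracts the one property of the algorithm that we need. Section 4 proves the bound. Section 5 shows by example that its two side conditions cannot be dropped, and Section 6 concludes.

## 2 PRELIMINARIES

We identify examples with their images in a separable real Hilbert space. Transposes are written with a prime, and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm, so that $\|\mathbf u\mathbf v'\|_F=\|\mathbf u\|\|\mathbf v\|$. A distribution $Q$ has mean $\mu_Q$ and covariance $\Sigma_Q=\mathbb E_Q[\mathbf x\mathbf x']-\mu_Q\mu_Q'$.

The sample $S=(\mathbf x_1,\dots,\mathbf x_m)$ is drawn i.i.d. from a distribution $P$ supported in the ball $\|\mathbf x\|\le R$, and $\hat P$ is its empirical distribution. For a set $\mathbf i$ of $k<m$ indices, $\hat P_{-\mathbf i}$ is the empirical distribution of the $m-k$ examples not indexed by $\mathbf i$.

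## 3 ALGORITHM

MPKFDA selects an index set $\mathbf i$ and trains a Fisher discriminant on the $k$-dimensional features
$$\phi(\mathbf x)=\Pi\mathbf x,\qquad \Pi=\mathbf U\mathbf X_{\mathbf i}.$$
Here the rows of $\mathbf X_{\mathbf i}$ are the selected examples, and $\mathbf U$ is a square matrix with $\mathbf U'\mathbf U=(\mathbf X_{\mathbf i}\mathbf X_{\mathbf i}')^{-1}$. Thus $\Pi\Pi'=\mathbf I$.

We use only that $\Pi$ has operator norm at most 1. From now on $\mathbf i$ may be any index set and $\Pi$ any such linear map into $\mathbb R^k$. The true and empirical projected moments are
$$\mu_k=\Pi\mu_P,\qquad \Sigma_k=\Pi\Sigma_P\Pi',\qquad \hat\mu_k=\Pi\mu_{\hat P_{-\mathbf i}},\qquad \hat\Sigma_k=\Pi\Sigma_{\hat P_{-\mathbf i}}\Pi'.$$

## 4 GENERALISATION ERROR ANALYSIS

### 4.1 PRELIMINARIES

We quote one textbook inequality.

**Theorem 4.1** (McDiarmid [1989]). *Let $f$ be a measurable real function of $m$ independent random variables that changes by at most $\gamma$ when any one argument is changed. Then for every $s>0$,*
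$$\Pr(f>\mathbb Ef+s)\le \exp\left(-\frac{2s^2}{m\gamma^2}\right).$$

For distributions $Q_0,Q_1$ on the unit ball, define
$$T_{\mathbf c}(\mathbf x)=\tfrac12(\mathbf x-\mathbf c)(\mathbf x-\mathbf c)'-\mathbf c\mathbf c',\qquad D(Q_0,Q_1)=\sup_{\|\mathbf c\|\le1}\left\|\mathbb E_{Q_1}T_{\mathbf c}-\mathbb E_{Q_0}T_{\mathbf c}\right\|_F .$$
So $D$ compares second moments about every centre in the ball. It inherits the triangle inequality from the norm.

**Lemma 4.2** (One distance for both moments). *For distributions $Q,Q_0,Q_1$ on the unit ball and $p\in[0,1]$,*
$$\|\mu_{Q_1}-\mu_{Q_0}\|\le D(Q_0,Q_1),\qquad \|\Sigma_{Q_1}-\Sigma_{Q_0}\|_F\le 2D(Q_0,Q_1), \tag{1}$$
$$D\big((1-p)Q+pQ_0,\ (1-p)Q+pQ_1\big)\le 2p. \tag{2}$$

*Proof.* Put $\mathbf u=\mu_{Q_1}-\mu_{Q_0}$ and $\mathbf M=\mathbb E_{Q_1}[\mathbf x\mathbf x']-\mathbb E_{Q_0}[\mathbf x\mathbf x']$. Expanding,
$$\mathbb E_{Q_1}T_{\mathbf c}-\mathbb E_{Q_0}T_{\mathbf c}=\tfrac12(\mathbf M-\mathbf u\mathbf c'-\mathbf c\mathbf u'). \tag{3}$$
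At $\mathbf c=(\mu_{Q_0}+\mu_{Q_1})/2$ this equals $\frac12(\Sigma_{Q_1}-\Sigma_{Q_0})$. If $\mathbf u\ne0$, its values at $\mathbf c=\pm\mathbf u/\|\mathbf u\|$ are $2\|\mathbf u\|$ apart, so one has norm at least $\|\mathbf u\|$. This proves (1).

The left side of (2) equals $pD(Q_0,Q_1)$, so it suffices to show $\|T_{\mathbf c}(\mathbf x)\|_F\le1$ on the unit ball. If $\mathbf x$ and $\mathbf c$ are unit vectors, then $\mathbf v=\mathbf x-\mathbf c$ satisfies $\mathbf v'\mathbf c=-\|\mathbf v\|^2/2$, and
$$\|T_{\mathbf c}(\mathbf x)\|_F^2=\tfrac14\|\mathbf v\|^4-(\mathbf v'\mathbf c)^2+1=1.$$
Otherwise append one coordinate to each of $\mathbf x$ and $\mathbf c$ to make them unit vectors. The original matrix is a block of the enlarged one, so its norm is at most 1. $\square$

**Corollary 4.3** (All deletions at once). *Let $R=1$ and $s>0$. With probability at least $1-e^{-ms^2/2}$, every index set $\mathbf i$ of every size $k<m$ satisfies*
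$$D(P,\hat P_{-\mathbf i})\le \frac{3}{2\sqrt m}+s+\frac{2k}{m}.$$

*Proof.* For the pair $(P,\hat P)$, Equation (3) gives $D(P,\hat P)\le\frac12\|\mathbf M\|_F+\|\mathbf u\|$. Each of $\mathbf M$ and $\mathbf u$ is the deviation from its mean of an average of $m$ independent vectors of norm at most 1. Each therefore has expected squared norm at most $1/m$, and so $\mathbb E D(P,\hat P)\le 3/(2\sqrt m)$.

By (2), replacing one example changes $D(P,\hat P)$ by at most $2/m$. Theorem 4.1 then gives $D(P,\hat P)\le 3/(2\sqrt m)+s$ with the stated probability.

Finally, $\hat P$ is a mixture of $\hat P_{-\mathbf i}$ and the empirical distribution of the deleted examples, the latter with weight $k/m$. Hence $D(\hat P,\hat P_{-\mathbf i})\le2k/m$ for every $\mathbf i$, again by (2). $\square$

### 4.2 BOUND FOR MPKFDA

For $1\le k<m$ and $\delta\in(0,1)$, the constants of Diethe et al. [2009] are
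$$A=\frac{R}{\sqrt{m-k}}\left(2+\sqrt{k\ln\frac{em}{k}+2\ln\frac{2m}{\delta}}\right),\qquad B=\frac{2R^2}{\sqrt{m-k}}\left(2+\sqrt{k\ln\frac{em}{k}+2\ln\frac{4m}{\delta}}\right).$$

**Theorem 4.4** (main). *With probability at least $1-\delta$ over $S$, the following hold simultaneously for all $1\le k<m$, all $\mathbf i$ and $\Pi$ as in Section 3, all unit vectors $\mathbf w_k$, and all $b_k\ge\mathbf w_k'\hat\mu_k+A$.*

*(a) If $A\le R$, then*
$$\|\hat\mu_k-\mu_k\|\le A,\qquad \|\hat\Sigma_k-\Sigma_k\|_F\le B, \tag{4}$$
*and*
$$P\big(\mathbf w_k'\phi(\mathbf x)-b_k>0\big)<1-\alpha,\qquad \alpha=\frac{(b_k-\mathbf w_k'\hat\mu_k-A)^2}{\mathbf w_k'\hat\Sigma_k\mathbf w_k+B+(b_k-\mathbf w_k'\hat\mu_k-A)^2}. \tag{5}$$

*(b) If $A>R$, then (5) still holds.*

Both side conditions come from the original argument. That argument equates the non-negative number $\kappa(\alpha)=\sqrt{\alpha/(1-\alpha)}$ with a positive multiple of $b_k-\mathbf w_k'\hat\mu_k-A$, which is our sign condition on $b_k$. It also uses a covariance bound (its Corollary 4.2) with a sample size requirement. In compressed form the requirement reads $B\le2R^2$, which implies $A\le R$.

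Part (a) therefore covers the whole range of the original argument, and part (b) goes beyond it. We do not need the two further published hypotheses, namely $\mathbf w_k'\mu_k\le b_k$ and $b_k-\mathbf w_k'\hat\mu_k\ge\kappa(\alpha)(\mathbf w_k'\hat\Sigma_k\mathbf w_k)^{1/2}$.

*Proof of (a).* Rescale so that $R=1$, which leaves $\alpha$ unchanged. Put
$$p=\frac km,\qquad L=\ln\frac ep,\qquad s=\sqrt{\frac2m\ln\frac{2m}{\delta}},\qquad a=\sqrt{\frac{s^2+pL}{1-p}}. \tag{6}$$
Then $A=a+2/\sqrt{m-k}$ and $B\ge2A$. We work on the event of Corollary 4.3, which fails with probability at most $\delta/(2m)$. From the assumption $A\le1$ we use only $a\le1$.

Since $\ln(4p)\le4p-1$, we have $4p+L\ge2+\ln4>3$. Therefore
$$(a-2p)^2-s^2=p(a^2-4a+4p+L)\ge p(1-a)(3-a)\ge0.$$
Also $a^2\ge p/(1-p)\ge4p^2$, so $s+2p\le a$. Hence $D(P,\hat P_{-\mathbf i})\le A$. Now (4) follows from (1), because applying $\Pi$ increases neither norm.

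Write $z=\mathbf w_k'\phi(\mathbf x)$, $g=b_k-\mathbf w_k'\hat\mu_k-A\ge0$ and $V=\mathbf w_k'\hat\Sigma_k\mathbf w_k+B>0$. By (4), $\mathbb Ez\le b_k-g$ and $\operatorname{Var}z\le V$. If $g=0$, then $\alpha=0$, and $\mathbb Ez\le b_k$ gives (5). If $g>0$, Markov's inequality gives
$$P(z>b_k)\le P\Big((z-\mathbb Ez+V/g)^2>(g+V/g)^2\Big)<\frac{V+V^2/g^2}{(g+V/g)^2}=\frac{V}{V+g^2}=1-\alpha. \tag{7}$$
The inequality is strict because $\Pr(Y>t)<\mathbb EY/t$ whenever $Y\ge0$, $t>0$ and $0<\mathbb EY<\infty$. $\square$

Part (b) is proved in Section 4.3. First we specialise to classification, where using Corollary 4.3 directly gives a cost for the basis that is linear in the fraction of examples selected.

**Proposition 4.5.** *Let MPKFDA, run on an i.i.d. labelled sample with $\|\mathbf x\|\le R$, return the classifier $\operatorname{sgn}(\mathbf w_k'\phi(\mathbf x)-b_k)$ with $\|\mathbf w_k\|=1$. For $j=\pm1$, suppose that $k^j$ of the $m^j>k^j$ examples of class $j$ are selected, and let $\hat\mu_k^j,\hat\Sigma_k^j$ be the projected moments of the rest. Put*
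$$\varepsilon^j=R\left(\frac{3/2+\sqrt{2\ln(2/\delta)}}{\sqrt{m^j}}+\frac{2k^j}{m^j}\right),\qquad g^j=j(\mathbf w_k'\hat\mu_k^j-b_k)-\varepsilon^j,\qquad V^j=\mathbf w_k'\hat\Sigma_k^j\mathbf w_k+2R\varepsilon^j.$$
*With probability at least $1-\delta$, if both $g^j$ are positive then the generalisation error is at most $\max_j V^j/(V^j+(g^j)^2)$.*

*Proof.* Condition on the labels and apply Corollary 4.3, rescaled, to each class with failure probability $\delta/2$. By (1), the mean and covariance errors of class $j$ are at most $\varepsilon^j$ and $2R\varepsilon^j$. Repeat (7) for $z=-j\mathbf w_k'\phi(\mathbf x)$ and threshold $-jb_k$, with non-strict inequalities so that ties count as errors. The generalisation error is a weighted average of the two class errors. $\square$

### 4.3 BEYOND THE SAMPLE SIZE CONDITION

When $A>R$ the estimate of the mean in (4) can fail (Example 5.2), so (5) must be proved without it. We use projected gradient steps [Zinkevich, 2003] to obtain a tail bound, a device studied by Rakhlin and Sridharan [2017].

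*Proof of Theorem 4.4(b).* Keep $R=1$ and the notation of part (a), whose proof covers every $k$ with $a\le1$. It suffices to show that, for each fixed $k$ with $a>1$, a violation of (5) exists with probability at most $\delta/(2m)$. The total failure probability is then at most $\delta/2$.

Put $\boldsymbol\xi=(-\mathbf x,1)$, so that $\|\boldsymbol\xi\|^2\le2$, and let
$$C=\{\theta:\ \mathbb E\exp(a\,\theta'\boldsymbol\xi/2)\le1\}.$$
This set is closed and convex, contains $0$, and does not depend on the sample.

Suppose that (5) is violated. Then $q=P(z\le b_k)\le\alpha\le g^2/(2a+g^2)<1$, which forces $b_k<1$. As $\mathbf w_k'\hat\mu_k\ge-1$, it follows that $a+g<2$ and $0<b_k-g<1$. In particular $a<2$ and $g<1$, and the vector $\theta=(\Pi'\mathbf w_k,\ b_k-g)$ has $\|\theta\|^2\le2$.

We claim that $\theta\in C$. The variable $\theta'\boldsymbol\xi=b_k-g-z$ is always at most $2-g$, and is below $-g$ with probability $1-q$. So it is enough that $1+q(e^a-1)\le e^{ag/2}$. This follows from the bound on $q$ and
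$$(e^{ag/2}-1)(2a+g^2)\ge a^2g\Big(1+\frac{ag}{4}\Big)\Big(1+\frac{g^2}{2a}\Big)\ge a^2g\Big(1+\frac{g^2}{3}\Big)^2\ge\frac{16}{9}a^2g^2\ge(e^a-1)g^2.$$
The first step uses $e^t-1\ge t+t^2/2$ for $t\ge0$. The second uses Cauchy–Schwarz and $\sqrt{g^3/8}\ge g^2/3$. The third uses $3+g^2\ge4\sqrt g$. The last holds because $(e^a-1)/a^2$ is convex, by its series expansion, and is below $16/9$ at $a=1$ and $a=2$.

Now let $\boldsymbol\xi_t=(-\mathbf x_t,1)$ and $\theta_1=0$, and let $\theta_{t+1}$ be the point of $C$ nearest to $\theta_t+\boldsymbol\xi_t/\sqrt m$. The sum $Z=\sum_{t=1}^m\theta_t'\boldsymbol\xi_t$ is defined without reference to any violation. Since $\theta_t\in C$ depends only on earlier examples, successive conditioning gives $\mathbb Ee^{aZ/2}\le1$.

Projection onto $C$ does not increase the distance to $\theta$, so
$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-\frac{2}{\sqrt m}(\theta-\theta_t)'\boldsymbol\xi_t+\frac2m.$$
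Summing over $t$ gives $Z\ge\sum_t\theta'\boldsymbol\xi_t-2\sqrt m$. The average of $z$ over the whole sample is at most $\mathbf w_k'\hat\mu_k+2p$, so a violation implies
$$Z\ge m(A-2p)-2\sqrt m\ge m(a-2p).$$
Finally, (6) gives $a(a-2p)-s^2=p\big((a-1)^2+L-1\big)\ge0$. By Markov's inequality,
$$\Pr\big(Z\ge m(a-2p)\big)\le e^{-ma(a-2p)/2}\le e^{-ms^2/2}=\frac{\delta}{2m}.\qquad\square$$

## 5 EXAMPLES

The published statement displays neither side condition of Theorem 4.4. Read literally, it is false on both counts. In both examples $R=1$.

**Example 5.1** (The error bound needs the sign condition). Take $k=1$, $\mathbf i=\{1\}$ and $\delta=1/4$. For $0<\eta<q<1$, let $x=1-\eta$ with probability $q$ and $x=1$ otherwise. Take $\Pi=w_k=1$ and $b_k=1-\eta^2$, so that $\mu_k\le b_k$ and $P(x>b_k)=1-q$.

Let $\hat q$ be the frequency of $1-\eta$ among the other $m-1$ examples. The remaining published hypothesis reads
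$$\hat q-\eta\ge\kappa(\alpha)\sqrt{\hat q(1-\hat q)}.$$
As $\eta\to0$ we have $\alpha\to\alpha_0=A^2/(A^2+B)$, and $\hat q$ takes finitely many values. So for small $\eta$, whenever $q<\alpha_0<\hat q$, the hypothesis holds and (5) fails.

Since $\alpha_0$ has order $\sqrt{(\ln m)/m}$, the central limit theorem gives $\Pr(\hat q>\alpha_0)\to1/2$ when $q=\alpha_0$. Choose $m$ large, then $q$ just below $\alpha_0$, then $\eta$ small. The failure probability exceeds $\delta$.

**Example 5.2** (The mean estimate needs a size condition). Let $x=1$ with probability $0.3$ and $x=-1$ otherwise. Take $m$ divisible by 4, $k=m/4$ and $\delta=e^{-0.43m}$. Then
$$A^2\to\frac{\frac14\ln(4e)+0.86}{3/4}=1.942\ldots<1.4^2.$$
By Stirling's formula, exactly $k$ examples equal $-1$ with probability $e^{-(r+o(1))m}$, where
$$r=\tfrac34\ln\tfrac52+\tfrac14\ln\tfrac5{14}=0.4298\ldots$$
This probability exceeds $\delta$ for large $m$. A rule that selects those $k$ examples gives $\|\hat\mu_k-\mu_k\|=1.4>A$. To make the selected examples linearly independent, append $k$ coordinates of sufficiently small continuous noise and rescale. The strict inequality survives.

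## 6 CONCLUSIONS

In the range $A\le R$, the MPKFDA bound, with its sign condition made explicit, follows from one concentration event and a deterministic estimate for deleting examples. This route also yields the constants as published, whereas substituting a union bound over $(em/k)^k$ bases into the original moment bounds gives $2k\ln(em/k)$ in place of $k\ln(em/k)$. The error bound, unlike the mean estimate, persists for all $A>R$.

Corollary 4.3 charges only $2Rk/m$ for the choice of basis, against a term of order $R\sqrt{(k/m)\ln(em/k)}$ from compression. We have not tested whether the resulting Proposition 4.5 is tight enough for model selection.

## References

S. Cousins and J. Shawe-Taylor. High-probability minimax probability machines. *Machine Learning*, 106, 2017.

T. Diethe, Z. Hussain, D. R. Hardoon, and J. Shawe-Taylor. Matching pursuit kernel Fisher discriminant analysis. In *AISTATS*, PMLR 5:121–128, 2009.

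J. Honorio and T. Jaakkola. Tight bounds for the expected risk of linear classifiers and PAC-Bayes finite-sample guarantees. In *AISTATS*, PMLR 33:384–392, 2014.

Z. Hussain and J. Shawe-Taylor. Theory of matching pursuit. In *Advances in Neural Information Processing Systems 21*, 2008.

G. R. G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. I. Jordan. A robust minimax approach to classification. *Journal of Machine Learning Research*, 3:555–582, 2003.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California Santa Cruz, 1986.

H. Liu, P. Wang, and L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766, 2026.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

S. Mika, G. Rätsch, J. Weston, B. Schölkopf, and K.-R. Müller. Fisher discriminant analysis with kernels. In *Proc. NNSP'99*, pages 41–48, 1999.

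A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *COLT*, 2017.

O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun, and C. Szepesvári. PAC-Bayes bounds for stable algorithms with instance-dependent priors. arXiv:1806.06827, 2018.

J. Shawe-Taylor and N. Cristianini. Estimating the moments of a random vector. In *Proceedings of GRETSI 2003*, volume 1, pages 47–52, 2003.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018. arXiv:1703.04940.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
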